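\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corol}{Corollary}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{0}}
\newcommand{\intw}[1]{\int_0^W #1\,df}

\begin{document}

\title{A Short Proof of the Optimal Spectral Allocation for an Oblivious Relay with Gaussian Signaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Gaussian signaling over a band-limited, frequency-selective Gaussian channel with bounded gain, whose output is compressed by a rate-limited oblivious relay. Homri, Peleg and Shamai expressed the information rate as an integral over frequency and found the allocation of power and bit-rate that maximizes it. Starting from the same integral, we give a short proof of their solution. One substitution splits the Lagrangian into two functions of one variable each, and the sign of a quadratic then identifies its global maximum, with no concavity analysis. The same quadratic gives the bounds on the multipliers and the jump between used and unused frequencies. We also prove that the optimum and the multipliers exist, and that the used band is determined by a threshold on the gain. Finally, an optimal allocation spends more than $1.5936$ nats/sec/Hz almost everywhere on its used band, and we identify the best constant in this bound.
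\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{n} oblivious relay compresses what it receives and forwards the result without knowing the codebook of the transmitter. When the channel to the relay is frequency selective, two resources have to be spread over the band: the power of the transmitter and the bit-rate of the relay. The information rate is not jointly concave in the two, so the usual argument for water-pouring does not apply.

Homri, Peleg and Shamai \cite{hps} solved this problem for Gaussian signaling. Their Euler--Lagrange equations have two solutions at each frequency, and most of their proof is spent on choosing between them. They argue by band splitting that an optimum avoids the points where the rate is not concave. They then compute the boundary of the concave region from the Hessian, compute separately the curve on which the two solutions meet, and show that the two curves agree. As they note, the resulting conditions are necessary ones. The existence of an optimum and of multipliers is taken as given, and the used band is found by a grid search with sorting.

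Katz, Peleg and Shamai \cite{kps19,kps22} carried the method, including the choice of the concave solution, to the diamond channel. Liu, Bi and Zhang \cite{lbz} treated finitely many subcarriers by optimizing the two resources alternately. For a fixed input spectrum, the best bit-rate allocation is known to be a reverse water-pouring \cite[Prop.~5.2]{lbz}, \cite[Thm.~1]{dws}.

\textit{Our Contribution:} We prove the solution of \cite{hps} by maximizing the Lagrangian globally at each frequency. If $s$ is the received signal-to-noise ratio (SNR) and $c$ the bit-rate, we use $s$ and $v=se^{-c}$ as coordinates. The quantity $v$ is the familiar water level of the fixed-spectrum problem, as in \cite[Eqs.~(15)--(17)]{dws}. Our observation is that it makes the Lagrangian of the \emph{joint} problem separable. A one-line inequality, (\ref{eq:key}) below, then shows that the second solution has a smaller Lagrangian than leaving the frequency unused. This replaces the band splitting, the Hessian and both boundary curves.

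A global maximizer of the Lagrangian that meets the budgets is optimal, by the standard argument of Everett \cite{everett}. To complete the proof we show that suitable multipliers exist. The absence of a duality gap over a continuum is a known general phenomenon \cite{ap,yl,lz}, but we prove what is needed directly. As a by-product, the lower limit of $1$ bit/sec/Hz on used frequencies, found in \cite{hps}, is raised to its best value, about $2.3$ bits/sec/Hz. The separate study of entropy-constrained scalar quantizers in \cite{hps} is outside our scope.

Section~\ref{sec:model} describes the model and Section~\ref{sec:prelim} recalls the rate formula. Section~\ref{sec:main} states the theorem and deduces it from two propositions, which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:concl} concludes. The Appendix derives the best lower limit on the bit-rate and is not needed for the theorem.

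\textit{Notation:} Logarithms are natural. Boldface letters denote vectors in $\mathbb{R}^2$, as do the multiplier pairs $\lambda=(\lambda_s,\lambda_c)$ and $\mu=(\mu_s,\mu_c)$. The Lebesgue measure of a set $\mathcal{B}$ is $|\mathcal{B}|$. Functions of frequency that agree almost everywhere are identified.

\section{System Model}
\label{sec:model}

A stationary Gaussian input with one-sided power spectral density $S(f)$, $0\le f\le W$, passes through a filter $H(f)$. White Gaussian noise of unit one-sided density is added. The relay describes the result to the destination over an error-free link of $C$ nats/sec, and the input power is at most $P$. Write
\[
g(f)=|H(f)|^2,\qquad G=\operatorname*{ess\,sup}_{0\le f\le W} g(f).
\]
Throughout, $g$ is measurable and $W,P,C,G$ are positive and finite. We may assume that $g\le G$ everywhere.

\section{Preliminaries}
\label{sec:prelim}

Let $X$ and $Y$ be the Gaussian input and the output of a real scalar Gaussian channel with SNR $s$. By the Gaussian information bottleneck theorem \cite{chechik}, \cite[Thm.~2]{wm}, the largest $I(X;Z)$ over Markov chains $X-Y-Z$ with $I(Y;Z)\le c/2$ is $R(s,c)/2$, where
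\[
R(s,c)=\log\frac{1+s}{1+se^{-c}},\qquad s,c\ge0 .
\]
The function $R$ vanishes when $s=0$ or $c=0$, and satisfies
\begin{equation}
\label{eq:facts}
\begin{gathered}
0\le R(s,c)\le\log(1+s)\le s,\\
\lim_{s\to\infty}R(s,c)=c,\qquad
\lim_{s\to0}\frac{R(s,c)}{s}=1-e^{-c}.
\end{gathered}
\end{equation}

A band of width $df$ offers $2\,df$ real channel uses per second. If the relay spends $c(f)\,df$ nats/sec on it, the band therefore contributes $R(g(f)S(f),c(f))\,df$ to the information rate. As in \cite{hps}, we take the integral of this expression as the objective. A derivation for discrete-time stationary processes through Szeg\H{o}'s theorem is given in \cite{dws}.

\section{Water-Pouring with the Optimal Quantizer}
\label{sec:main}

\subsection{The Optimal Allocation}

An \emph{allocation} is a measurable map $\ba=(S,c)$ from $[0,W]$ to $[0,\infty)^2$. With the budget $\bb=(P,C)$, the problem is
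\begin{equation}
\label{eq:problem}
\max_{\ba}\ \intw{R(gS,c)}\quad\text{s.t.}\quad\intw{\ba}\le\bb ,
\end{equation}
where the inequality is componentwise. The Lagrangian at a frequency of gain $g$ is
\[
L_{\lambda,g}(S,c)=R(gS,c)-\lambda_sS-\lambda_cc .
\]
Call $\lambda$ \emph{regular} if $\lambda_s>0$ and $0<\lambda_c<1$. For regular $\lambda$ put $X_g=g-\lambda_s-\lambda_cg$ and, wherever the expressions make sense,
\begin{subequations}
\label{eq:sol}
\begin{align}
S_1(g)&=\frac{X_g+\sqrt{X_g^2-4g\lambda_c\lambda_s}}{2g\lambda_s},\\
Q_1(g)&=\frac{X_g-\sqrt{X_g^2-4g\lambda_c\lambda_s}}{2g(1-\lambda_c)}.
\end{align}
\end{subequations}
Let $\ba_1(g)=(S_1(g),c_1(g))$, where $c_1=-\log Q_1$. This is the solution in \cite[Eq.~(8)]{hps}. The second solution considered there has the opposite signs before the square roots.

\begin{thm}
\label{thm:main}
Under the assumptions of Section~\ref{sec:model}, the maximum in (\ref{eq:problem}) is attained. There are a regular $\lambda$ and a threshold $\gamma>0$ with the following properties.
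\begin{enumerate}
\item An allocation is optimal if and only if $\intw{\ba}=\bb$ and
\[
\ba(f)=\begin{cases}\ba_1(g(f)),&f\in\mathcal{B},\\ \bz,&f\notin\mathcal{B},\end{cases}
\]
for a set $\mathcal{B}$ with $\{g>\gamma\}\subseteq\mathcal{B}\subseteq\{g\ge\gamma\}$. In particular, the optimum is unique if $|\{g=\gamma\}|=0$.
\item The multipliers satisfy $\sqrt{\lambda_c}+\sqrt{\lambda_s/G}<1$. Hence $0<\lambda_s<G$ and $0<\lambda_c<1$.
\item Neither resource can fall gradually to zero: on $\mathcal{B}$,
\begin{equation}
\label{eq:jump}
gS>\frac{\sqrt{\lambda_c}}{1-\sqrt{\lambda_c}},\qquad
e^{c}>1+\frac1{\sqrt{\lambda_c}}>2 .
\end{equation}
\end{enumerate}
\end{thm}

Since every optimum spends both budgets, the theorem also solves the problem with equality constraints, which is the form used in \cite{hps}. It follows from two propositions.

\begin{prop}
\label{prop:point}
For each regular $\lambda$ there is $\gamma=\gamma(\lambda)\in(0,\infty)$ such that the set of maximizers of $L_{\lambda,g}$ on $[0,\infty)^2$ is
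\[
\begin{cases}
\{\bz\},&0\le g<\gamma,\\
\{\bz,\ba_1(g)\},&g=\gamma,\\
\{\ba_1(g)\},&g>\gamma.
\end{cases}
\]
For $g\ge\gamma$, the point $\ba_1(g)$ satisfies (\ref{eq:jump}), and
\begin{equation}
\label{eq:mult}
\sqrt{\lambda_c}+\sqrt{\lambda_s/g}<1 .
\end{equation}
\end{prop}

\begin{prop}
\label{prop:budget}
There are a regular $\lambda$ and an allocation $\ba$ with $\intw{\ba}=\bb$ such that $\ba(f)$ maximizes $L_{\lambda,g(f)}$ for every $f$.
\end{prop}

Their proofs are in Sections~\ref{sec:point} and~\ref{sec:budget}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Define
\begin{equation}
\label{eq:dual}
V_\lambda(g)=\sup L_{\lambda,g},\qquad
D(\lambda)=\lambda\cdot\bb+\intw{V_\lambda(g)} .
\end{equation}
Take $\lambda$ from Proposition~\ref{prop:budget}. Every feasible allocation obeys
\begin{equation}
\label{eq:weak}
\intw{R(gS,c)}\le\lambda\cdot\bb+\intw{L_{\lambda,g}(\ba)}\le D(\lambda).
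\end{equation}
Equality holds throughout exactly when $\ba$ spends both budgets and maximizes the Lagrangian at almost every frequency. By Proposition~\ref{prop:budget} some allocation does so, and therefore these conditions characterize the optima. Proposition~\ref{prop:point} now gives parts 1 and 3. Since $|\mathcal{B}|>0$, we have $G\ge\gamma$, and part 2 is (\ref{eq:mult}) at $g=G$.
\end{IEEEproof}

\subsection{The Used Band}

The threshold agrees with the rule in \cite[Sec.~VI-C]{hps}, which drops the frequencies that carry the least information. Indeed, the rate at $\ba_1(g)$ is $\log[(1-\lambda_c)(1+gS_1)]$. It increases with $g$ for $g\ge\gamma$, because $X_g$ and $X_g/\sqrt g$ are positive and increasing there.

The bound $e^c>2$ in (\ref{eq:jump}) is the one-bit limit of \cite{hps}. It can be improved as follows.

\begin{corol}
\label{cor:floor}
Let $c_*=1.5936\ldots$ be the positive root of $c=2(1-e^{-c})$. Every optimal allocation in Theorem~\ref{thm:main} has $c(f)>c_*$ on $\mathcal{B}$, and hence $|\mathcal{B}|<C/c_*$. No larger constant is valid for all channels and budgets.
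\end{corol}

The proof is in the Appendix. Thus, whenever $C\le c_*W$, part of the band is unused, and by (\ref{eq:jump}) both $S(f)$ and $c(f)$ are discontinuous, whatever the shape of the channel. In the flat example of \cite{hps}, with $C=0.5$ nats/sec and $W=100$ Hz, the corollary gives $|\mathcal{B}|/W<0.314\%$. The value found numerically there is about $0.3\%$.

\section{Further Derivations and Proofs}
\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:point}}
\label{sec:point}

\subsubsection{Choice of the solution}
Write $L=L_{\lambda,g}$. It is continuous, vanishes at $\bz$, and tends to $-\infty$ at infinity by (\ref{eq:facts}). So it has a maximum, which is nonnegative. A maximizer other than $\bz$ has $R>0$ and hence $g,S,c>0$. It is therefore an interior stationary point with $L\ge0$. We show that any such point equals $\ba_1(g)$.

Use the coordinates $s=gS$ and $v=se^{-c}$, which range over $0<v<s$. Since $c=\log s-\log v$, we have $L=\alpha(s)+\beta(v)$, where
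\begin{align*}
\alpha(s)&=\log(1+s)-\lambda_c\log s-\lambda_ss/g,\\
\beta(v)&=\lambda_c\log v-\log(1+v).
\end{align*}
The equation $\beta'(v)=0$ gives $v=\lambda_c/(1-\lambda_c)$. Also,
\[
\alpha'(s)=-\frac{q(s)}{gs(1+s)},\qquad q(s)=\lambda_ss^2-X_gs+\lambda_cg ,
\]
so $s$ is a root of $q$. If it were the smaller root, or a double root, then $\alpha$ would be strictly decreasing on $(0,s]$, and
\begin{equation}
\label{eq:key}
L=\alpha(s)+\beta(v)<\alpha(v)+\beta(v)=-\lambda_sv/g<0 .
\end{equation}
Hence $s$ is the larger of two distinct roots $s_1>s_2$. Their product is $\lambda_cg/\lambda_s$, so
\[
S=\frac{s_1}{g},\qquad e^{-c}=\frac{v}{s_1}=\frac{\lambda_ss_2}{g(1-\lambda_c)} ,
\]
which is (\ref{eq:sol}).

\subsubsection{The bounds}
The two roots are positive and distinct, so $X_g>2\sqrt{g\lambda_c\lambda_s}$. This reads $g>(\sqrt{g\lambda_c}+\sqrt{\lambda_s})^2$, which is (\ref{eq:mult}). Consequently
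\[
s_1>\sqrt{s_1s_2}=\frac{\sqrt{\lambda_c}}{\sqrt{\lambda_s/g}}>\frac{\sqrt{\lambda_c}}{1-\sqrt{\lambda_c}} .
\]
This is the first bound in (\ref{eq:jump}), and division by $v$ gives the second.

\subsubsection{The threshold}
Set
\begin{equation}
\label{eq:thr}
m(\lambda_c)=\sup_{s>0,\ c\ge0}\frac{R(s,c)-\lambda_cc}{s},\qquad
\gamma=\frac{\lambda_s}{m(\lambda_c)} .
\end{equation}
By (\ref{eq:facts}), $0<m(\lambda_c)\le1$. The supremum of $L/S$ over $S>0$, $c\ge0$ is $g\,m(\lambda_c)-\lambda_s$. For $g<\gamma$ it is negative, so $\bz$ is the only maximizer. For $g>\gamma$ it is positive, so $\ba_1(g)$ is the only maximizer. For $g=\gamma$ the maximum of $L$ is zero. Letting $g\downarrow\gamma$ in $L_{\lambda,g}(\ba_1(g))>0$ shows that $\ba_1(\gamma)$ attains it too, and this point is nonzero because $c_1(\gamma)\ge\log2$. \hfill\IEEEQEDclosed

\smallskip
\textit{Remark:} Although we do not need it, the concavity statement behind \cite[Prop.~1]{hps} can be read off as well. At an interior stationary point of $L$, the Hessian of $R(gS,c)$ in $(S,c)$ is congruent to $\operatorname{diag}(\alpha''(s),\beta''(v))$. There $\beta''(v)<0$, and $\alpha''(s)$ has the sign of $-q'(s)$. For distinct roots, the Hessian is thus negative definite at the first solution and indefinite at the second.

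\subsection{Proof of Proposition~\ref{prop:budget}}
\label{sec:budget}

Consider $D$ from (\ref{eq:dual}) on all of $[0,\infty)^2$, with the value $+\infty$ allowed. The function $V_\lambda(g)$ is nonnegative and, as a supremum of continuous functions, lower semicontinuous in $(\lambda,g)$. By Fatou's lemma $D$ is lower semicontinuous. Since $D(\lambda)\ge\lambda\cdot\bb$, it attains its minimum. Let $\lambda$ be a minimizer.

For regular $\mu$, let $\ba_\mu=(S_\mu,c_\mu)$ be the allocation given by (\ref{eq:sol}) with multipliers $\mu$ where $g>\gamma(\mu)$, and by $\bz$ elsewhere. It is bounded, since $S_\mu\le1/\mu_s$ and, where it is nonzero, $e^{c_\mu}=s_1/v\le G/(\mu_s\mu_c)$. By Proposition~\ref{prop:point},
\[
V_\lambda(g)\ge L_{\lambda,g}(\ba_\mu)=V_\mu(g)+(\mu-\lambda)\cdot\ba_\mu .
\]
Integrating, and using $D(\lambda)\le D(\mu)<\infty$, we obtain
\begin{equation}
\label{eq:vi}
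(\mu-\lambda)\cdot\intw{\ba_\mu}\le(\mu-\lambda)\cdot\bb .
\end{equation}

\subsubsection{The minimizer is regular}
Take $\mu=(G(1-t)^2,t^2)$ with $t=GP/(C+GP)$. For these multipliers (\ref{eq:mult}) fails at $g=G$, so $\gamma(\mu)>G$ and $V_\mu(g(f))=0$ for all $f$. Therefore
\[
\lambda\cdot\bb\le D(\lambda)\le D(\mu)=\frac{C\,GP}{C+GP}<\min(C,GP),
\]
which gives $\lambda_c<1$ and $\lambda_s<G$.

If $\lambda_s=0$, then letting $S\to\infty$ and then $c\to\infty$ shows that $V_\lambda(g)=\infty$ for every $g>0$. As $D(\lambda)$ is finite, $\lambda_s>0$.

If $\lambda_c=0$, take $\mu=(\lambda_s,\epsilon)$ in (\ref{eq:vi}) to get $\intw{c_\mu}\le C$. As $\epsilon\downarrow0$, we have $m(\epsilon)\uparrow1$ by (\ref{eq:facts}), so the measure of $\{g>\gamma(\mu)\}$ tends to $|\{g>\lambda_s\}|>0$. On $\{g>\gamma(\mu)\}$, (\ref{eq:jump}) gives $c_\mu>\frac12\log(1/\epsilon)$. The integral is then unbounded, a contradiction. Hence $\lambda$ is regular.

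\subsubsection{The budgets can be met}
We use the usual argument for differentiating a maximum \cite{danskin}. With $\gamma=\gamma(\lambda)$, put
\[
\bu=\intw{\ba_\lambda},\qquad \bw=|\{g=\gamma\}|\;\ba_1(\gamma).
\]
Fix $\bd\in\mathbb{R}^2$ and let $\mu=\lambda+\bd/n$, which is regular for large $n$. As $n\to\infty$ the allocations $\ba_\mu$ stay uniformly bounded. By continuity of the Lagrangian, every limit point of $\ba_\mu(f)$ maximizes $L_{\lambda,g(f)}$. It thus equals $\ba_\lambda(f)$ if $g(f)\ne\gamma$, and $\bz$ or $\ba_1(\gamma)$ otherwise. Now (\ref{eq:vi}) and Fatou's lemma give
\[
\bd\cdot\bb\ge\liminf_{n\to\infty}\intw{\bd\cdot\ba_\mu}\ge\bd\cdot\bu+\min(0,\bd\cdot\bw).
\]
Since $\bd$ is arbitrary, no line strictly separates $\bb$ from the segment joining $\bu$ to $\bu+\bw$. Hence $\bb=\bu+\theta\bw$ for some $\theta\in[0,1]$. Change $\ba_\lambda$ from $\bz$ to $\ba_1(\gamma)$ on a subset of $\{g=\gamma\}$ of measure $\theta\,|\{g=\gamma\}|$. The resulting allocation has integral $\bb$ and maximizes the Lagrangian at every frequency. \hfill\IEEEQEDclosed

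\section{Conclusions and Future Directions}
\label{sec:concl}

The allocation of Homri, Peleg and Shamai follows from the separation $L=\alpha(s)+\beta(v)$ and the sign of one quadratic. The proof also shows that the optimal value of (\ref{eq:problem}) is the minimum of $D$. This function is convex, since each $V_\lambda(g)$ is a supremum of affine functions of $\lambda$. The grid search with sorting can therefore be replaced by a convex minimization in two variables.

Theorem~\ref{thm:main} does not require $g$ to be continuous. It thus covers finitely many parallel channels, such as those of a diagonalized MIMO system, once their bands are placed side by side as suggested in \cite{hps}. It does not cover finitely many indivisible subcarriers, because the last step of the proof splits a flat sub-band. It would be interesting to find a similar substitution for the diamond channel of \cite{kps19,kps22}.

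\appendix[Proof of Corollary~\ref{cor:floor}]

At an interior stationary point, $\lambda_s/g=\partial_sR$ and $\lambda_c=\partial_cR$. The Lagrangian there equals
\[
F(s,c)=R-s\,\partial_sR-c\,\partial_cR .
\]
We have $F(s,0)=0$ and $\partial_cR=s/(s+e^c)$. Differentiating $F$ in $c$ and integrating back gives
\[
F(s,c)=\int_0^c\frac{(t-1)\,se^t}{(s+e^t)^2}\,dt .
\]
Replacing $e^t$ by $e$ in the denominator increases the integrand on both sides of $t=1$. On $\mathcal{B}$ the Lagrangian is nonnegative, so
\[
0\le F(s,c)<\frac{s\,k(c)}{(s+e)^2},
\]
where
\[
k(c)=\int_0^c(t-1)e^t\,dt=(c-2)e^c+2 .
\]
The function $k$ vanishes at $0$, decreases on $[0,1]$, and then increases without bound. Its only positive zero is $c_*$. Hence $c>c_*$ on $\mathcal{B}$, and integration gives $C>c_*|\mathcal{B}|$.

Conversely, fix $c>c_*$. Since $sF(s,c)\to k(c)>0$ as $s\to\infty$, we can choose $s$ with $F(s,c)>0$. Let $\lambda$ be the gradient of $R$ at $(s,c)$, which is regular. Then $(s,c)$ is a stationary point of $L_{\lambda,1}$ with positive value. By Section~\ref{sec:point} it equals $\ba_1(1)$ and is the global maximizer. For $g\equiv1$, $P=Ws$ and $C=Wc$, the constant allocation $(s,c)$ attains equality in (\ref{eq:weak}) and is optimal. Thus every value above $c_*$ occurs. \hfill\IEEEQEDclosed

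\end{document}
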